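# Structural similarity and difference testing on a diverging number of sparse Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2017) controls the false discovery rate (FDR) asymptotically in recovering the differential and the similar edges of a fixed number $K$ of Gaussian graphical models. We give a polynomial-time procedure with the same two guarantees when $K$ diverges. Suppose that the models are well conditioned and have $p$ nodes, degree $d$ and about $m$ observations each. If their edges lie in one graph of degree $d$, it suffices that $d^2\log(pK)+d\log^3(pK)=o(m)$, so that both $p$ and $K$ may be exponentially large. If the supports are unrelated and $d\ge\log^2p$, the critical sample size is $d^2\log p\cdot\min\{K,\sqrt{K\log p}\}$ for differences and $Kd^2\log p$ for similarities. Lower bounds over all procedures show that both orders are sharp. Control of the FDR needs no condition on the signals.

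*Keywords:* differential network, false discovery rate, Gaussian graphical model, many populations, partial correlation.

## 1. Introduction

Gaussian graphical models (GGMs) are often fitted to the same variables in many populations, such as tissues, subjects or sites. One then asks which edges vary across the populations and which are stable. The number of populations may exceed the number of observations in each.

Suppose that we have $K\ge2$ independent samples, the $k$th consisting of $n_k$ observations from $N_p(\mu^{(k)},\Sigma^{(k)})$, and put $m=\min_kn_k$. Let $\Omega^{(k)}=(\omega_{ij,k})$ be the precision matrix, $\rho_{ij,k}=-\omega_{ij,k}/\sqrt{\omega_{ii,k}\omega_{jj,k}}$ the partial correlation, and $E_k$ the edge set. Write $E=\bigcup_kE_k$. The $q=p(p-1)/2$ unordered pairs fall into three classes:

- $\mathcal A_1$, where $\rho_{ij,1},\dots,\rho_{ij,K}$ are not all equal;
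- $\mathcal A_2$, where they are equal and nonzero;
- $\mathcal A_3=E^c$, where they all vanish.

Liu (2017) introduced a hierarchical analysis. Its first step selects differential pairs $\hat{\mathcal A}_1$. Its second step selects similar edges $\hat{\mathcal A}_2$ among the remaining pairs. The false discovery proportions are
$$
\mathrm{FDP}_1=\frac{|\hat{\mathcal A}_1\setminus\mathcal A_1|}{\max(1,|\hat{\mathcal A}_1|)},\qquad
\mathrm{FDP}_2=\frac{|\hat{\mathcal A}_2\cap\mathcal A_3|}{\max(1,|\hat{\mathcal A}_2|)},
$$
with expectations $\mathrm{FDR}_1$ and $\mathrm{FDR}_2$. Theorems 3.1 and 3.2 of that paper control both asymptotically. They take $K$ fixed, $p$ polynomial in $m$, and a diverging number of strong signals. For well-conditioned graphs of degree $d$, their requirements on the initial estimators are met when $d^2\log^3p=o(m)$.

Much of the other work on multiple GGMs concerns estimation; see Guo et al. (2011), Danaher, Wang and Witten (2014) and Bhowal et al. (2026). Xia, Cai and Cai (2015) control the FDR for the difference of two precision matrices. Li, Cai and Li (2023) control it for one target graph with the help of auxiliary samples.

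The closest work with diverging $K$ is that of Ren et al. (2019). For well-conditioned models whose union has degree $d$, they test whether one given pair lies in $\mathcal A_3$. Their quadratic test needs $d^2(K+\log p)^2=o(m)$ and their linear test needs $d^2(K+\log p)^2/K=o(m)$. Thus $K=o(\sqrt m)$ and $K=o(m)$, respectively. Their optimality results concern a single test at a fixed level, which is a different problem from ours. Limits on $K$ also arise in averaging debiased estimators (Battey et al., 2018), because errors that are negligible in one sample accumulate over many.

We extend both of Liu's theorems to diverging $K$ and determine how large $K$ can be. Three special cases of our conditions follow, with $d\le p^\xi$ for a constant $\xi<1$.

| Setting | Differences | Similarities |
|---|---|---|
| $K$ fixed | $d^2\log p+d\log^3p=o(m)$ | the same |
| $E$ has degree $d$, any $K$ | $d^2\log(pK)+d\log^3(pK)=o(m)$ | the same |
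| Unrelated supports, $d\ge\log^2p$, $Kd^2\le p^\xi$ | $d^2\log p\cdot\min\{K,\sqrt{K\log p}\}=o(m)$ | $Kd^2\log p=o(m)$ |

The conditions in the last row are sharp. When they fail by a diverging factor, no procedure with FDR below $1/2$ can be consistent against signals far above the usual detection level. All three rows come from one measure of sparsity, which also covers partly shared supports. Our procedure is different from Liu's. Like Ren et al. (2019), we assume bounded eigenvalues, which is stronger than Liu's bound on the diagonal entries.

The method has three main ingredients. The first is a homogeneity statistic whose terms are centered exactly. The second is a pooled screening step, repeated at decreasing thresholds. It reduces the squared signal of each missed edge, summed over the graphs, to order $(\sqrt{K\log p}+\log p)/m$. The corresponding group Lasso rate is $(K+\log p)/m$. The third is a variance bound for the number of rejections that does not depend on $K$. Some control of dependence is needed, since the Benjamini–Hochberg method can fail for correlated Gaussian tests (Dobriban, 2026).

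Section 2 describes the procedure and Section 3 states the results. Section 4 discusses their limits, and Section 5 contains the proofs. Throughout,
$$
\ell=\log p,\qquad L=\log(pK),\qquad \Lambda=\sqrt{K\ell}+\ell .
$$
We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for entrywise norms, $\|Y\|_h=(\mathsf E|Y|^h)^{1/h}$, and $\bar F_f(t)=\mathsf P(\chi_f^2\ge t)$. Limits are taken as $p\to\infty$. All quantities not called constants may depend on $p$.

## 2. Methodology

We work with $\theta_{ij,k}=\rho_{ij,k}/(1-\rho_{ij,k}^2)^{1/2}$, which leaves the hypotheses unchanged.

Given edge sets $\hat E_k$, let $S_{ij,k}$ consist of the neighbors of $i$ or $j$ in $\hat E_k$, other than $i$ and $j$. From a batch of $N+1$ observations of population $k$, compute the sample partial correlation $r$ of variables $i$ and $j$ given $S_{ij,k}$. Suppressing the indices, put $\nu=N-|S_{ij,k}|$ and
$$
y=\frac{\nu-2}{\nu-1}\,\frac r{\sqrt{1-r^2}},\qquad
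\gamma=\frac{(\nu-1)^2(\nu-3)}{(\nu-2)^2},\qquad
\hat v=\frac{1+(\nu-\gamma)y^2}{\nu}. \tag{2.1}
$$
If $\nu<4$ ever occurs, the procedure rejects nothing. Otherwise $1\le\nu-\gamma\le2$. Lemma 5.2 shows that $y$ is exactly unbiased for its population version, and that $\hat v$ is exactly unbiased for $\mathsf{Var}\,y$.

Exactness matters even when there is nothing to estimate. Take $\Sigma^{(k)}=I$ and $n_k=m$, and supply the true regression coefficients to Liu's statistic. Its square, rescaled to have reference law $\chi^2_{K-1}$, is at least $m\sum_k(r_k-\bar r)^2$, where the $r_k$ are sample correlations. This sum has mean $(K-1)m/(m-1)$ and variance $O(K)$. Hence each null $p$-value tends to zero if $K/m^2\to\infty$.

### 2.1. Selection of conditioning sets

Choose $\eta\in(0,1/6]$ and a constant $A\ge1$. Put
$$
m_0=\lfloor\eta m\rfloor,\qquad T=\lceil\log_2(KL)\rceil,\qquad \lambda=A\sqrt{L/m_0},\qquad \tau_t=A2^t\Lambda/m_0 .
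$$
From each sample, set aside batch $0$ of size $m_0$ and batches $t=1,\dots,T$ of sizes $m_t=\lfloor m_0/t^2\rfloor$. The remaining $n_k'\ge(1-3\eta)n_k$ observations form the testing batch.

**Separate screening.** For each $k$, let $\hat\Sigma$ be the unbiased sample covariance matrix of batch $0$. Let $\hat\Omega$ minimize $|\hat\Omega|_1$ subject to $|\hat\Sigma\hat\Omega-I|_\infty\le\lambda$, with $\hat\Omega=0$ if this is infeasible. Put $\tilde\Omega=\hat\Omega+\hat\Omega^\top-\hat\Omega^\top\hat\Sigma\hat\Omega$ and $\hat E_k=\{(i,j):|\tilde\omega_{ij}|>2\lambda\}$.

**Pooled screening.** For $t=T,T-1,\dots,1$, use batch $t$ and the current edge sets to compute
$$
\hat\psi_{ij}=\sum_{k:\,(i,j)\notin\hat E_k}\bigl(y_{ij,k}^2-\hat v_{ij,k}\bigr)
$$
for all pairs. Then add every pair with $\hat\psi_{ij}>\tau_t$ to all of $\hat E_1,\dots,\hat E_K$.

The separate step combines the estimator of Cai, Liu and Luo (2011) with the correction of Janková and van de Geer (2017). Conditioning on both neighborhoods is the double selection of Belloni, Chernozhukov and Hansen (2014), and the split follows Wasserman and Roeder (2009). Decreasing thresholds are used in sparse regression by Ndaoud (2020). The scale $\Lambda$ is familiar from union support recovery for normal means (Kolar, Lafferty and Wasserman, 2011).

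### 2.2. Structural difference estimation

Compute (2.1) on the testing batches with the final edge sets. For a given pair, put $\Gamma=\sum_k\gamma_k$ and $\bar y=\sum_k\gamma_ky_k/\Gamma$. We use a recentered form of the statistic of Cochran (1954):
$$
Q_{ij}=K+\frac1{1+\bar y^2}\sum_{k=1}^K\gamma_k\{(y_k-\bar y)^2-\hat v_k\},\qquad P_{ij,1}=\bar F_{K-1}(Q_{ij}). \tag{2.2}
$$

Fix a number $R_0\ge1$. For $p$-values indexed by a set $\mathcal I$ and a constant level $\alpha\in(0,1)$, let $\hat R$ be the largest integer $R\ge0$ such that at least $R$ of them are at most $\alpha R/|\mathcal I|$. Reject those that are at most
$$
\hat t=\begin{cases}\alpha\hat R/|\mathcal I|,&\hat R\ge R_0,\\ \alpha/(R_0|\mathcal I|),&\hat R<R_0.\end{cases} \tag{2.3}
$$
For $R_0=1$ this is the method of Benjamini and Hochberg (1995). A similar fallback for few rejections appears in Liu (2013). The set $\hat{\mathcal A}_1$ is obtained by applying (2.3) at level $\alpha_1$ to all the $P_{ij,1}$.

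### 2.3. Structural similarity estimation

Put
$$
V_{ij}=\sqrt\Gamma\,\bar y,\qquad P_{ij,2}=\bar F_1(V_{ij}^2). \tag{2.4}
$$
The set $\hat{\mathcal A}_2$ is obtained by applying (2.3) at level $\alpha_2$ to the $P_{ij,2}$ with $(i,j)\notin\hat{\mathcal A}_1$. We write $\hat R_a$ and $\hat t_a$ for the count and the threshold at step $a=1,2$.

The whole procedure takes $Kp$ linear programs and $O(TKp^2)$ least squares fits. It needs no information on which edges are shared.

## 3. Theoretical results

The results below hold along every sequence of models satisfying their conditions, and hence uniformly over such models.

**(A1)** For a constant $M\ge2$, the eigenvalues of every $\Sigma^{(k)}$ lie in $[1/M,M]$, and $\max_kn_k\le Mm$.

**(A2)** Every $E_k$ has maximum degree at most $d$. With $c_{ij}=\#\{k:(i,j)\in E_k\}$,
$$
\max_i\sum_{j\ne i}\min\{1,\,c_{ij}L/\Lambda\}\le s .
$$
Here $1\le d\le s\le p^\xi$ and $|E|\le p^{1+\xi}$ for a constant $\xi\in(0,1)$.

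**(A3)** $sL(d+L^2)=o(\eta^2m)$.

The number $s$ counts an edge fully if it occurs in at least $\Lambda/L$ graphs, and fractionally otherwise. If $E$ has degree $d$, we can take $s=d$. For unrelated supports, we can take $s=dKL/\Lambda$.

We always assume that $A\ge A_0(M)$ for a sufficiently large constant $A_0(M)$. The squared signal missed at node $i$ in graph $k$ is
$$
e_{ik}=\sum_{j\ne i:\,(i,j)\notin\hat E_k}\theta_{ij,k}^2 .
$$

**Proposition 3.1.** *Under (A1)–(A3), there is a constant $C$ such that the following holds with probability tending to one. Every final $\hat E_k$ is contained in $E$ and has maximum degree at most $Cs$, and*
$$
\max_{i,k}e_{ik}\le\frac{CdL}{m_0},\qquad \max_i\sum_{k=1}^Ke_{ik}\le\frac{Cs\Lambda}{m_0}. \tag{3.1}
$$

### 3.1. FDR control results

**Theorem 3.1.** *Assume (A1)–(A3), and let $R_0\to\infty$. Then $\mathsf P(\mathrm{FDP}_1\le\alpha_1+\epsilon)\to1$ for every $\epsilon>0$. In particular, $\limsup\mathrm{FDR}_1\le\alpha_1$.*

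The second step is linear in the biases of the $y_k$ and needs one more condition.

**(A4)** $s^2(1+\ell/K)=o(\eta^2m)$.

**Theorem 3.2.** *Assume (A1)–(A4), and let $R_0\to\infty$. Then $\mathsf P(\mathrm{FDP}_2\le\alpha_2+\epsilon)\to1$ for every $\epsilon>0$. In particular, $\limsup\mathrm{FDR}_2\le\alpha_2$.*

The table in Section 1 follows by taking $\eta=1/6$. When $s\asymp d$, condition (A3) implies (A4), which gives the first two rows. In the last row $L\asymp\ell$ and $s=dKL/\Lambda$, so that
$$
sL(d+L^2)\asymp\frac{Kd^2\ell^2}\Lambda\asymp d^2\ell\min\{K,\sqrt{K\ell}\},\qquad s^2(1+\ell/K)\asymp Kd^2\ell . \tag{3.2}
$$
Whenever the conditions hold with $\eta=1/6$, they also hold for some $\eta\to0$.

### 3.2. Power analysis

Put $n'=\sum_kn_k'$, $\bar\theta_{ij}=\sum_kn_k'\theta_{ij,k}/n'$ and
$$
\Delta_{ij}=\frac{\sum_kn_k'(\theta_{ij,k}-\bar\theta_{ij})^2}{1+\bar\theta_{ij}^2}.
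$$

**Theorem 3.3.** *Assume (A1)–(A3), and let $a\in\{1,2\}$. Let $\mathcal D\subseteq\mathcal A_a$ be nonrandom with $|\mathcal D|/R_0\to\infty$, where $R_0=1$ is allowed. Put $z=\log(q/|\mathcal D|)$. Suppose that, for a constant $\epsilon>0$,*

1. *if $a=1$, then $\Delta_{ij}\ge(1+\epsilon)(2\sqrt{Kz}+2z)$ on $\mathcal D$;*
2. *if $a=2$, then (A4) holds and $n'\theta_{ij,1}^2\ge2(1+\epsilon)z$ on $\mathcal D$.*

*Then $|\hat{\mathcal A}_a\cap\mathcal D|/|\mathcal D|\to1$ and $\mathrm{FDP}_a\to\alpha_a$ in probability.*

For fixed $K$ and $|\mathcal D|\asymp p^\beta$, both boundaries are asymptotic to $(4-2\beta)\log p$. This is the constant in Theorems 3.3 and 3.4 of Liu (2017). Taking $\eta\to0$ gives $n_k'\sim n_k$, so splitting the sample costs nothing at this order.

### 3.3. Lower bounds

Let $n_1=\dots=n_K=m$. Let $\mathcal C(d)$ be the class of models satisfying (A1) in which every graph has degree at most $d$. Call a selection rule $\hat{\mathcal A}_a$ *valid at level $\alpha$* if $\limsup\sup_{\mathcal C(d)}\mathrm{FDR}_a\le\alpha$. The rule may be any function of the data.

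**Theorem 3.4.** *Suppose that $d\ge2$, $d\ell=o(m)$ and $Kd^2\le p^\xi$ for a constant $\xi<1$.*

1. *If $Kd^2\ell^2/(m\Lambda)\to\infty$, there are models $\mathsf P_*\in\mathcal C(d)$ with $|\mathcal A_1|\to\infty$ and $\min_{\mathcal A_1}\Delta_{ij}/\Lambda\to\infty$, such that every rule valid at level $\alpha$ satisfies $\limsup\mathsf P_*(\hat{\mathcal A}_1\ne\emptyset)\le2\alpha$.*
2. *If $Kd^2\ell/m\to\infty$, there are models $\mathsf P_*\in\mathcal C(d)$ with $|\mathcal A_2|\to\infty$ and $\min_{\mathcal A_2}n'\theta_{ij,1}^2/\ell\to\infty$, such that every rule valid at level $\alpha$ satisfies $\limsup\mathsf P_*(\hat{\mathcal A}_2\ne\emptyset)\le2\alpha$.*

By (3.2), these bounds match Theorems 3.1–3.3 when $d\ge\ell^2$ and $\alpha<1/2$. For smaller $d$ the gap is at most a factor of order $\ell^2$. If $K$ is fixed and $\ell=O(m^{1/5})$, there is no gap for any $d$, because $d^2\ell=o(m)$ then implies $d\ell^3=o(m)$.

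## 4. Discussion

The number of graphs that can be compared depends on how their supports overlap. With a shared support, $K$ enters the conditions only through its logarithm. With unrelated supports, each graph can hide weak edges in different places. In the range of Theorem 3.4, with $K\ge\ell$ and $d\ge\ell^2$, the critical value of $K$ is $m^2/(d^4\ell^3)$ for differences and $m/(d^2\ell)$ for similarities.

Several questions remain. We do not claim that the factor $L$ in (A3) is necessary for shared supports and large $K$. The proofs use exact sparsity and bounded eigenvalues. The results are asymptotic, and we have not studied a data-driven choice of $A$ and $\eta$ or the numerical performance.

## 5. Proofs

The constants $C,c>0$ depend only on $M,\xi,A$ and the levels, and $p$ is large. An orthogonal transformation turns a centered batch of $N+1$ observations into $N$ independent copies of $X\sim N(0,\Sigma^{(k)})$. We work with these copies. For a linear function $Z$ of $X$, we write $\mathbf Z\in\mathbb R^N$ for its values on the batch.

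Fix a graph and a pair, and let $S=S_{ij,k}$. Let $\varrho$ be the population partial correlation of $X_i$ and $X_j$ given $X_S$, and put $\vartheta=\vartheta_{ij,k}=\varrho/\sqrt{1-\varrho^2}$. By (A1), $|\vartheta|\le M$ and $|\theta_{ij,k}|\asymp|\omega_{ij,k}|$.

The standardized population residuals of $X_i$ and $X_j$ on $X_S$ have a $2\times2$ correlation matrix $\Xi$. Multiplying them by the symmetric matrix $\Xi^{-1/2}$ gives independent standard normal variables $Z_1,Z_2$, which are also independent of $X_S$. Finally, let $\varepsilon_i=(\Omega^{(k)}X)_i/\sqrt{\omega_{ii,k}}$.

The lemmas used below are stated and proved in Section 5.6.

### 5.1. Proof of Proposition 3.1

*Separate screening.* Each entry of $\hat\Sigma-\Sigma$, $\hat\Sigma\Omega-I$ and $\Omega\hat\Sigma\Omega-\Omega$ is an average of $m_0-1$ independent centered products of normal variables with variances at most $M$. By Bernstein's inequality, for large $A$, all these entries in all graphs are at most $\lambda$ in absolute value, with probability tending to one.

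On this event let $D=\hat\Omega-\Omega$. The program separates by columns and $\Omega$ is feasible. Hence each column satisfies $|D_j|_1\le2\sqrt{d+1}\,|D_j|_2$ and $|\hat\Sigma D_j|_\infty\le2\lambda$. Therefore
$$
\frac{|D_j|_1^2}{4M(d+1)}\le D_j^\top\Sigma D_j\le2\lambda|D_j|_1+\lambda|D_j|_1^2 .
$$
Since $d\lambda\to0$, we get $|D_j|_1\le Cd\lambda$. The identity
$$
\tilde\Omega-\Omega=(\Omega-\Omega\hat\Sigma\Omega)+D^\top(I-\hat\Sigma\Omega)+(I-\Omega\hat\Sigma)D-D^\top\hat\Sigma D
$$
now gives $|\tilde\Omega-\Omega|_\infty\le\lambda+Cd\lambda^2\le2\lambda$. Thus $\hat E_k\subseteq E_k$, and $|\omega_{ij,k}|\le4\lambda$ off $\hat E_k$.

Put $\psi_{ij}=\sum_{k:(i,j)\notin\hat E_k}\theta_{ij,k}^2$. The edge sets only grow, so from now on
$$
e_{ik}\le CdL/m_0,\qquad\psi_{ij}\le Cc_{ij}L/m_0. \tag{5.1}
$$

*Pooled screening.* We show by downward induction that, at the start of round $t$,

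(a) $\max\psi_{ij}\le4\tau_t$;

(b) every pair added in an earlier pooled round has $c_{ij}L\ge c\Lambda$.

Here $t=0$ denotes the end of the screening. For $t=T$, (a) follows from (5.1), since $2^T\ge KL$ and $\Lambda\to\infty$, and (b) is vacuous.

Assume (a) and (b). By (b) and (A2), each $\hat E_k$ lies in $E$ and has degree at most $Cs$. Since $\tau_t\ge\Lambda/m_0$, (a) and (5.1) give
$$
\sum_ke_{ik}=\sum_j\psi_{ij}\le C\sum_j\min\{\tau_t,c_{ij}L/m_0\}\le Cs\tau_t. \tag{5.2}
$$
Define $\psi_{ij}'$ like $\psi_{ij}$, with $\vartheta$ in place of $\theta$. Lemma 5.3(i) yields
$$
\Bigl(\sqrt{\psi_{ij}'}-\sqrt{\psi_{ij}}\Bigr)^2\le C\sum_k(e_{ik}+e_{jk})^2\le C\frac{dsL}{m_0}\tau_t=o(\tau_t), \tag{5.3}
$$
uniformly in $t$ and the pair.

Batch $t$ is independent of the current sets, and we condition on them. As $T\le CL$, condition (A3) gives $sL=o(m_T)$. So all degrees of freedom in round $t$ are at least $m_t/2$, and $x=2\lceil2\ell\rceil+2t$ is $o(m_t)$.

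By Lemma 5.2, $\mathsf E\hat\psi_{ij}=\psi'_{ij}$. Note that $y^2-\hat v=(\gamma y^2-1)/\nu$. Lemmas 5.1 and 5.2 and Markov's inequality show that, with probability at least $1-e^{-x}$,
$$
|\hat\psi_{ij}-\psi_{ij}'|\le C_0\Bigl\{\sqrt{\frac{x\psi_{ij}'}{m_t}}+\frac{\sqrt{Kx}+x}{m_t}\Bigr\}\le\frac{\psi_{ij}'}4+\frac{C_0't^3\Lambda}{m_0}.
$$
The constants $C_0,C_0'$ depend only on $M$. Hence the last term is at most $\tau_t/4$ for large $A$. The failure probabilities sum to at most $p^{-2}$ over all pairs and rounds.

If the pair is not added, then $\psi_{ij}'\le5\tau_t/3$. By (5.3), $\psi_{ij}\le2\tau_t=4\tau_{t-1}$. If it is added, then $\psi_{ij}'\ge3\tau_t/5$, so $\psi_{ij}\ge\tau_t/2$ before the update. Now (5.1) gives $c_{ij}L\ge c\Lambda$, and after the update $\psi_{ij}=0$.

This completes the induction. The proposition follows from (5.1) and from (5.2) at $t=0$. ∎

### 5.2. Proof of Theorem 3.1

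In Sections 5.2–5.4 we condition on screening batches for which the conclusions of Proposition 3.1 hold. All bounds are uniform over such outcomes. Put
$$
\delta^2=(s+dL)/m_0,\qquad\kappa=(1-\xi)/2 .
$$
By (A3), $\delta\ell\to0$. Also $\gamma_k/n_k'\to1$ uniformly.

*Reference statistics.* For a given pair and graph, let $(Z_1^\circ,Z_2^\circ)=(\varepsilon_i,\varepsilon_j)$ if $(i,j)\notin E$, and $(Z_1^\circ,Z_2^\circ)=(Z_1,Z_2)$ otherwise. In both cases these are independent standard normal variables. Put $N_k=n_k'-1$ and
$$
G_k=\chi_{ij,k}\,\frac{\mathbf Z_1^{\circ\top}\mathbf Z_2^\circ}{|\mathbf Z_1^\circ|_2\,|\mathbf Z_2^\circ|_2}.
$$
The auxiliary variables $\chi_{ij,k}\sim\chi_{N_k}$ are independent of each other and of the data. Then $G_{ij}=(G_1,\dots,G_K)\sim N(0,I_K)$. With $w_k=\sqrt{\gamma_k/\Gamma}$, define
$$
V^\circ=\sum_kw_kG_k,\qquad Q^\circ=\sum_kG_k^2-V^{\circ2}.
$$
For each pair, $U_{ij,1}=\bar F_{K-1}(Q^\circ)$ and $U_{ij,2}=\bar F_1(V^{\circ2})$ are independent and uniform on $(0,1)$. We also put
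$$
\bar\vartheta=\sum_kw_k^2\vartheta_k,\qquad\sigma^2=1+\bar\vartheta^2,\qquad H=\sum_k\gamma_k(\vartheta_k-\bar\vartheta)^2 .
$$

*Comparison of $p$-values.* Lemma 5.3(i), (3.1) and (A3) give, for every pair,
$$
\sum_k\gamma_k(\vartheta_k-\theta_k)^2\le Cm\cdot\frac{dL}{m_0}\cdot\frac{s\Lambda}{m_0}=o(\Lambda). \tag{5.4}
$$
Hence $H=o(\Lambda)$ on the null set $\mathcal N_1=\mathcal A_1^c$.

Most pairs have a much smaller bias. With $g_{ijk}$ as in Lemma 5.3(ii), let
$$
\mathcal R=\Bigl\{(i,j)\notin E:\ i<j,\ \sum_kg_{ijk}\le p^{-\kappa}s\Lambda/m_0\Bigr\}.
$$
That lemma gives $\sum_j\sum_kg_{ijk}\le Cs^2\Lambda/m_0$. For each $i$, at most $Csp^\kappa\le Cp^{1-\kappa}$ indices $j$ can therefore violate the inequality defining $\mathcal R$. Together with the bound on $|E|$, this gives
$$
|\mathcal R^c|\le Cp^{2-\kappa}. \tag{5.5}
$$
On $\mathcal R$, the same lemma gives $H\le\sum_k\gamma_k\vartheta_k^2=o(p^{-\kappa}\Lambda)$.

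Apply Lemma 5.4 with $x=2\lceil2\ell\rceil$ and take a union bound over the pairs. With probability tending to one, $|Q-Q^\circ|=o(\Lambda)$ uniformly on $\mathcal N_1$. On the same event, uniformly on $\mathcal R$,
$$
|Q-Q^\circ|\le C(p^{-\kappa/2}+\delta)\Lambda=o(\Lambda/\ell).
$$
By Lemma 5.6, there is a nonrandom $\epsilon_p\to0$ such that, with probability tending to one and for $a=1$,
$$
\Bigl|\log\frac{P_{ij,a}}{U_{ij,a}}\Bigr|\le
\begin{cases}\epsilon_p&\text{on }\mathcal R,\\ \epsilon_p\ell&\text{on }\mathcal N_a.\end{cases} \tag{5.6}
$$

*Counting null $p$-values.* Let $\pi_p\to\infty$. We claim that (5.6) implies
$$
\sup_{\pi_p/q\le t\le1}\Bigl|\frac{\#\{(i,j)\in\mathcal N_a:P_{ij,a}\le t\}}{qt}-1\Bigr|\to0\quad\text{in probability}, \tag{5.7}
$$
$$
\mathsf P\Bigl(\min_{\mathcal N_a}P_{ij,a}\le\frac1{\pi_pq}\Bigr)\to0. \tag{5.8}
$$

Fix $\epsilon\in(0,1)$. By Lemma 5.5, the count $\#\{(i,j)\in\mathcal R:U_{ij,a}\le t\}$ differs from $|\mathcal R|t$ by more than $\epsilon|\mathcal R|t$ with probability at most $C/(\epsilon^2qt)$. Sum this bound over the points $t=(1+\epsilon)^{-b}\ge\pi_p/(4q)$, $b=0,1,\dots$. The sum is at most $C/(\epsilon^3\pi_p)\to0$. By monotonicity, the count is $(1+o_{\mathsf P}(1))qt$ uniformly in $t\in[\pi_p/(2q),1]$. By (5.6), the same holds for the $P_{ij,a}$ on $\mathcal R$ when $t\ge\pi_p/q$.

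On the event (5.6), the other null pairs contribute at most $\#\{(i,j)\notin\mathcal R:U_{ij,a}\le p^{\epsilon_p}t\}$. Round $t$ up to one of $O(\ell)$ dyadic values and use (5.5). This gives
$$
\mathsf E\sup_{1/q\le t\le1}\frac{\#\{(i,j)\notin\mathcal R:U_{ij,a}\le p^{\epsilon_p}t\}}{qt}\le C\ell p^{\epsilon_p-\kappa}\to0, \tag{5.9}
$$
which proves (5.7). A union bound shows that the probability in (5.8) is at most $(e^{\epsilon_p}+Cp^{\epsilon_p-\kappa})/\pi_p+o(1)$, which proves (5.8).

*Conclusion.* Exactly $\hat R_1$ of the $p$-values are at most $\alpha_1\hat R_1/q$. Thus, for any $R_0\ge1$ and any $\pi_p\to\infty$, (5.7) gives
$$
|\mathrm{FDP}_a-\alpha_a|\,I\{\hat R_a\ge\max(R_0,\pi_p)\}\to0\quad\text{in probability} \tag{5.10}
$$
for $a=1$. When $R_0\to\infty$, take $\pi_p=R_0$. By (5.8), the probability that $\hat R_1<R_0$ and a true null is rejected tends to zero. This proves the theorem. ∎

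### 5.3. Proof of Theorem 3.2

By Lemma 5.3(i), (3.1) and (A4), every pair satisfies
$$
\sqrt\Gamma\sum_kw_k^2|\vartheta_k-\theta_k|\le C\sqrt{\frac mK}\,\frac{s\Lambda}{m_0}=o(\sqrt\ell). \tag{5.11}
$$
On $\mathcal R$, Lemma 5.3(ii) and the Cauchy–Schwarz inequality give
$$
\sum_k|\vartheta_k|\le C\Bigl(\sum_ke_{jk}\Bigr)^{1/2}\Bigl(\sum_kg_{ijk}\Bigr)^{1/2}\le Cp^{-\kappa/2}s\Lambda/m_0 .
$$
So on $\mathcal R$ the bound (5.11) improves by the factor $p^{-\kappa/2}$.

On $\mathcal N_2=\mathcal A_3$ we have $\max_k|\vartheta_k|\le C\delta^2$. Therefore $\sigma-1+\sqrt{H/(Km)}\le C\delta^2$. By Lemma 5.4, with probability tending to one, all these pairs satisfy
$$
|V-V^\circ|\le\sqrt\Gamma|\bar\vartheta|+C\delta\sqrt\ell,\qquad|V^\circ|\le C\sqrt\ell .
$$
Hence $|V^2-V^{\circ2}|$ is $o(\ell)$ on $\mathcal N_2$ and $o(1)$ on $\mathcal R$. Lemma 5.6 with $f=1$ gives (5.6) for $a=2$, and (5.7) and (5.8) follow.

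It remains to account for the removal of $\hat{\mathcal A}_1$. By (5.7), either $\hat R_1\le p$ or $\hat R_1\le|E|+(\alpha_1+o_{\mathsf P}(1))\hat R_1$. Thus, for any $R_0\ge1$, with probability tending to one,
$$
|\hat{\mathcal A}_1|\le\hat R_1\le Cp^{1+\xi},\qquad\hat t_1\le Cp^{\xi-1}. \tag{5.12}
$$
On the events (5.6) and (5.12), a pair in $\mathcal N_2\cap\hat{\mathcal A}_1$ with $P_{ij,2}\le t$ must satisfy
$$
U_{ij,1}\le Cp^{\xi-1+\epsilon_p},\qquad U_{ij,2}\le p^{\epsilon_p}t .
$$
By independence, this has probability at most $Cp^{\xi-1+2\epsilon_p}t$. The dyadic argument in (5.9) shows that the number of such pairs is $o_{\mathsf P}(qt)$, uniformly in $t\ge1/q$.

So (5.7) remains true with $\mathcal N_2\setminus\hat{\mathcal A}_1$ in place of $\mathcal N_2$. Moreover, $|\hat{\mathcal A}_1^c|/q\to1$ in probability. This proves (5.10) for $a=2$. The theorem follows from (5.8) and (5.10) as before. ∎

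### 5.4. Proof of Theorem 3.3

Since $\mathcal D\subseteq E$, we have $z\asymp\ell$. Put $z'=z+\log(2/\alpha_a)$, so that $z'\sim z$ and $e^{-z'}=\alpha_a|\mathcal D|/(2q)$.

Let $a=1$. On $\mathcal D$ we have $\Delta_{ij}\ge c\Lambda$ and $\bar\vartheta=\bar\theta_{ij}+o(1)$. The number $\sqrt H$ is the weighted distance from $(\vartheta_k)$ to the constant vectors. Hence (5.4) and the triangle inequality give $H/\sigma^2\ge(1-o(1))\Delta_{ij}$.

Apply Lemma 5.4 with $x\to\infty$ and $x=o(\ell)$. Since $Q^\circ=K+O_{\mathsf P}(\sqrt K)$ and $\sqrt K=o(\Lambda)$, we obtain
$$
Q\ge K+(1-o_{\mathsf P}(1))\Delta_{ij}.
$$
Lemma 1 of Laurent and Massart (2000) states that $\bar F_f(f+2\sqrt{fu}+2u)\le e^{-u}$ for $u>0$. Therefore $\mathsf P(P_{ij,1}\le e^{-z'})\to1$ uniformly on $\mathcal D$.

Let $a=2$. By Lemma 5.2, $V$ has mean $\sqrt\Gamma\bar\vartheta$ and bounded variance. By (5.11), $V=\sqrt\Gamma\,\theta_{ij,1}+o_{\mathsf P}(\sqrt\ell)$. Since $\bar F_1(t)\le e^{-t/2}$, we again have $\mathsf P(P_{ij,2}\le e^{-z'})\to1$ uniformly on $\mathcal D$. Moreover, $\mathcal D\subseteq\mathcal N_1$, so (5.6) and (5.12) give $\max_{\mathcal D}\mathsf P\{(i,j)\in\hat{\mathcal A}_1\}\to0$.

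In both cases, Markov's inequality shows that a fraction $1-o_{\mathsf P}(1)$ of $\mathcal D$ is tested at step $a$ and has $p$-value at most $\alpha_a|\mathcal D|/(2q)$. With probability tending to one, it follows that $\hat R_a\ge|\mathcal D|/2\ge R_0$ and that all these pairs are rejected. Finally, (5.10) gives $\mathrm{FDP}_a\to\alpha_a$. ∎

### 5.5. Proof of Theorem 3.4

We hide weak edges at random positions, as in Ren et al. (2015) and Cai and Guo (2017), and we do so independently in each graph. Put
$$
c_*=(1-\xi)/8,\qquad b^2=c_*\ell/m,\qquad\tau=(d-1)b^2\to0 .
$$
Form $D=\lceil\ell\rceil$ disjoint blocks of $\lfloor p/D\rfloor$ nodes. In each block mark one pair, leaving $p'=\lfloor p/D\rfloor-2$ other nodes. Let $\mathcal D$ be the set of marked pairs. In part 1, call the graphs $k\le K/2$ active. In part 2, call all graphs active.

Under $\mathsf P_*$, all means are zero and all variances are one. Marked pairs have covariance $\tau$ in active graphs, and all other covariances vanish. On $\mathcal D$, the quantity $\Delta_{ij}$ in part 1, or $n'\theta_{ij,1}^2$ in part 2, is of order $Km\tau^2\asymp Kd^2\ell^2/m$. So $\mathsf P_*$ has the stated properties.

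For each active graph and each block, choose independently a uniform set $B$ of $d-1$ unmarked nodes in the block. Modify $\mathsf P_*$ by giving both marked variables covariance $b$ with each variable in $B$. Their conditional covariance given all other variables is then $\tau-(d-1)b^2=0$. Thus $\mathcal D\subseteq\mathcal A_3$ in every modified model.

These models lie in $\mathcal C(d)$. Indeed, their connected components have at most $d+1$ nodes, and their covariance matrices are within $O(\sqrt\tau)$ of $I$ in spectral norm. Let $\bar{\mathsf P}$ be their mixture.

Consider one block of one active graph, with marked variables $X_1,X_2$. The difference $X_1-X_2$ has the same law in all the models and is independent of $X_1+X_2$ and the unmarked variables. Under $\mathsf P_*$, the variable $(X_1+X_2)/\sqrt{2+2\tau}$ and the unmarked variables form a standard normal vector. In the modified model this vector has covariance $I+F_B$. The only nonzero entries of $F_B$ link the first coordinate to $B$, and they equal $b'=b\sqrt{2/(1+\tau)}$.

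For two sets $B,B'$, Gaussian integration shows that the product of the two likelihood ratios has $\mathsf P_*$-expectation
$$
\det(I-F_BF_{B'})^{-m/2}=(1-b'^2|B\cap B'|)^{-m}\le p^{4c_*|B\cap B'|}.
$$
For each $I\subseteq B$, we have $\mathsf P(I\subseteq B')\le(d/p')^{|I|}$. So the mean of the right side is at most $(1+p^{4c_*}d/p')^d$. Multiplying over blocks and graphs gives
$$
1+\chi^2(\bar{\mathsf P},\mathsf P_*)\le\exp(KDd^2p^{4c_*}/p')\le\exp\bigl(C\ell^2p^{-(1-\xi)/2}\bigr)\to1 .
$$
Hence the total variation distance between $\bar{\mathsf P}$ and $\mathsf P_*$ tends to zero.

Let $\phi=|\hat{\mathcal A}_a\cap\mathcal D|/\max(1,|\hat{\mathcal A}_a|)$. In every modified model $\phi\le\mathrm{FDP}_a$, so $\mathsf E_*\phi\le\alpha+o(1)$. Under $\mathsf P_*$, all pairs outside $\mathcal D$ lie in $\mathcal A_3$, so $I\{\hat{\mathcal A}_a\ne\emptyset\}=\phi+\mathrm{FDP}_a$. Taking expectations proves the theorem. ∎

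### 5.6. Technical lemmas

**Lemma 5.1.** *Let $x\ge2$ be even. Let $Y_1,\dots,Y_n$ be independent and centered, with $\|Y_k\|_h\le b_k\sqrt h+\beta h$ for all even $h$ with $2\le h\le x$. Then, for an absolute constant $C$,*
$$
\Bigl\|\sum_kY_k\Bigr\|_x\le C\Bigl\{\Bigl(x\sum_kb_k^2\Bigr)^{1/2}+\beta(\sqrt{nx}+x)\Bigr\}.
$$

*Proof.* Symmetrization costs a factor of two. The $x$th moment of a sum of independent symmetric variables is a polynomial, with nonnegative coefficients, in their even moments of order at most $x$. We may therefore replace $Y_k$ by $C(b_kg_k+\beta g_k'g_k'')$, with independent standard normal $g$'s, since this variable has larger even moments in that range. Finally, $\|\sum_kg_k'g_k''\|_x=\|g_1\|_x\|\chi_n\|_x\le C(\sqrt{nx}+x)$. ∎

We also use the following bound, valid for $2\le h\le c\nu$:
$$
\bigl\|(\chi_\nu/\sqrt\nu)^{\pm1}-1\bigr\|_h\le C\sqrt{h/\nu}. \tag{5.13}
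$$
For the positive power, this is Gaussian concentration. The negative power then follows from the Cauchy–Schwarz inequality and the formula $\mathsf E\chi_\nu^{-2h}=\prod_{u=1}^h(\nu-2u)^{-1}$ for integers $h<\nu/2$.

**Lemma 5.2.** *Assume (A1), and let $S$ be nonrandom. Then $\mathsf Ey=\vartheta$ and $\mathsf E(y^2-\hat v)=\vartheta^2$. Let $\Pi$ be the projection in $\mathbb R^N$ onto the orthogonal complement of the columns of $\mathbf X_S$. For $2\le h\le c\nu$,*
$$
\bigl\|y-\vartheta-\sqrt{1+\vartheta^2}\,\nu^{-1}\mathbf Z_1^\top\Pi\mathbf Z_2\bigr\|_h\le Ch/\nu,
$$
$$
\|y-\vartheta\|_h\le C\sqrt{h/\nu},\qquad\|y^2-\mathsf Ey^2\|_h\le C\bigl(|\vartheta|\sqrt{h/\nu}+h/\nu\bigr).
$$
*The constants depend only on $M$.*

*Proof.* The matrix $W=(\nu^{-1}\mathbf Z_u^\top\Pi\mathbf Z_v)_{u,v\le2}$ is a standard Wishart matrix on $\nu$ degrees of freedom, divided by $\nu$. The statistic $r$ is the correlation associated with $\Xi^{1/2}W\Xi^{1/2}$.

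The Bartlett decomposition gives the classical representation (see Ruben, 1966)
$$
\frac r{\sqrt{1-r^2}}\overset d=\frac{\vartheta\chi_\nu+g}{\chi_{\nu-1}},
$$
where $g\sim N(0,1)$ and the three variables are independent. Now $\mathsf E\chi_\nu\,\mathsf E\chi_{\nu-1}^{-1}=(\nu-1)/(\nu-2)$ and $\mathsf E\chi_{\nu-1}^{-2}=1/(\nu-3)$. Hence $\mathsf Ey=\vartheta$ and $\gamma\mathsf Ey^2=1+\nu\vartheta^2$, which prove the two identities.

The matrix $\Xi^{1/2}W\Xi^{1/2}$ has off-diagonal entry $W_{12}+\varrho\operatorname{tr}W/2$ and determinant $(1-\varrho^2)\det W$. Therefore
$$
\frac r{\sqrt{1-r^2}}=\sqrt{1+\vartheta^2}\,\frac{W_{12}}{\sqrt{\det W}}+\vartheta\Bigl\{1+\frac{W_{12}^2+(W_{11}-W_{22})^2/4}{\det W}\Bigr\}^{1/2}.
$$
By Lemma 5.1, the entries of $W-I$ have $L^h$ norms at most $C\sqrt{h/\nu}$. The same holds for $(\det W)^{-1/2}-1$, by (5.13) and $\nu^2\det W\overset d=\chi_\nu^2\chi_{\nu-1}^2$. Hölder's inequality and $0\le\sqrt{1+u}-1\le u/2$ give the first bound. The second follows from the first, and the third from the second. ∎

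**Lemma 5.3.** *Assume (A1) and (A2). Let $\hat E_k\subseteq E$ be nonrandom with maximum degree at most $Cs$.*

(i) *For every pair, $|\vartheta_{ij,k}-\theta_{ij,k}|\le C(e_{ik}+e_{jk})$.*

(ii) *There are $g_{ijk}\ge0$ with $\sum_jg_{ijk}\le Cse_{ik}$, such that $\vartheta_{ij,k}^2\le Ce_{jk}g_{ijk}$ for $(i,j)\notin E$.*

(iii) *For $(i,j)\notin E$, $\|Z_1-\varepsilon_i\|_2^2+\|Z_2-\varepsilon_j\|_2^2\le C(e_{ik}+e_{jk})$.*

*Proof.* We drop the index $k$.

(i) Let $B=\{i,j\}$ and $O=(S\cup B)^c$. The conditional precision matrix of $X_B$ given $X_S$ is $\Omega_{BB}-\Omega_{BO}\Omega_{OO}^{-1}\Omega_{OB}$. No pair linking $B$ to $O$ lies in $\hat E$, so the subtracted matrix has norm at most $C(e_i+e_j)$. The map $W\mapsto-W_{12}/\sqrt{\det W}$ is Lipschitz on the convex set of symmetric $2\times2$ matrices with eigenvalues in $[1/M,M]$. Its values at this precision matrix and at $\Omega_{BB}$ are $\vartheta$ and $\theta$.

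(ii) Let $\hat B_i$ and $B_i$ be the neighborhoods of $i$ in $\hat E_k$ and in $\hat E_k\cup E_k$. Let $\Pi_B$ denote the $L^2$ projection onto the span of $X_B$. Define
$$
u_i=-(I-\Pi_{\hat B_i})\sum_{l\ne i}\frac{\omega_{il}}{\omega_{ii}}X_l,\qquad g_{ij}=\sum_{l\in B_j}\mathsf{Cov}(u_i,X_l)^2 .
$$
Then $u_i$ lies in the span of $X_{B_i}$, is orthogonal to $X_{\hat B_i}$, and satisfies $\|u_i\|_2^2\le Ce_i$. Each $l$ belongs to at most $Cs$ of the sets $B_j$, and $\sum_l\mathsf{Cov}(u_i,X_l)^2\le M\|u_i\|_2^2$. Thus $\sum_jg_{ij}\le Cse_i$.

Let $(i,j)\notin E$. The residual of $X_i$ on $X_S$ is
$$
\omega_{ii}^{-1/2}\varepsilon_i+(I-\Pi_S)u_i, \tag{5.14}
$$
and likewise for $j$. The variables $\varepsilon_i,\varepsilon_j$ are orthogonal to each other and to $X_{B_i\cup B_j}$, because $i,j\notin B_i\cup B_j$. So the two residuals have covariance $\mathsf{Cov}(u_i-\Pi_Su_i,u_j)$. Its absolute value is at most
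$$
\bigl(\|\Pi_{B_j}u_i\|_2+\|\Pi_Su_i\|_2\bigr)\|u_j\|_2 .
$$
For any set $B$, we have $\|\Pi_Bu_i\|_2^2\le M\sum_{l\in B}\mathsf{Cov}(u_i,X_l)^2$. Since $S\setminus\hat B_i\subseteq B_j$, both projections have squared norm at most $Mg_{ij}$. The residual variances lie in $[1/M,M]$ and $|\vartheta|\le C|\varrho|$, so (ii) follows.

(iii) By (5.14), the standardized residual of $X_i$ is within $C\sqrt{e_i}$ of $\varepsilon_i$ in $L^2$, and likewise for $j$. By (i), $|\Xi^{-1/2}-I|_\infty\le C|\vartheta|\le C\min(1,e_i+e_j)$. These bounds give (iii). ∎

The next two lemmas use the setting and notation of Section 5.2.

**Lemma 5.4.** *For every pair and every even $x\in[2,5\ell]$, the following hold with probability at least $1-5e^{-x}$:*
$$
|Q-Q^\circ-H/\sigma^2|\le C\{\sqrt{xH}+\delta(\Lambda+H)\},\qquad|Q^\circ-K|\le C\Lambda,
$$
$$
|V-\sqrt\Gamma\,\bar\vartheta-\sigma V^\circ|\le C\sqrt x\,\bigl\{\delta+\sqrt{H/(Km)}\bigr\},\qquad|V^\circ|\le C\sqrt x .
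$$

*Proof.* Put $\zeta_k=\sqrt{\gamma_k}(y_k-\vartheta_k)$ and $b_k=\sqrt{\gamma_k}(\vartheta_k-\bar\vartheta)$, so that $H=\sum_kb_k^2$. For $2\le h\le10\ell$ we have $\sqrt{h/m}\le C\delta$. By Lemma 5.2, $\|\zeta_k\|_h\le C\sqrt h$. Consider the chain
$$
\frac{\zeta_k}{\sqrt{1+\vartheta_k^2}},\qquad
\frac{\mathbf Z_1^\top\Pi\mathbf Z_2}{\sqrt{N_k}},\qquad
\frac{\mathbf Z_1^\top\mathbf Z_2}{\sqrt{N_k}},\qquad
\frac{\mathbf Z_1^{\circ\top}\mathbf Z_2^\circ}{\sqrt{N_k}},\qquad G_k .
$$
Consecutive terms differ by at most $C\delta\sqrt h$ in $L^h$, for the following reasons.

1. The first step uses Lemma 5.2 and $\sqrt{\gamma_kN_k}/\nu_k=1+O(s/m)$.
2. In the second step, $\mathbf Z_1^\top(I-\Pi)\mathbf Z_2$ is distributed as a sum of at most $Cs$ products of independent standard normal variables. Its norm is at most $C(\sqrt{sh}+h)$.
3. In the third step, $Z_1Z_2-Z_1^\circ Z_2^\circ$ is centered. Its $L^h$ norm is at most $C\delta h$ by Lemma 5.3(iii) and (3.1). Now apply Lemma 5.1.
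4. The fourth step uses (5.13) and Hölder's inequality.

Since $|\sqrt{1+\vartheta_k^2}-\sigma|\le C|b_k|/\sqrt m$, we obtain
$$
\|\zeta_k-\sigma G_k\|_h\le C(\delta+|b_k|/\sqrt m)\sqrt h. \tag{5.15}
$$

Define
$$
\bar\zeta=\sum_kw_k\zeta_k=V-\sqrt\Gamma\,\bar\vartheta,\qquad
Y_k=2b_k\zeta_k+\zeta_k^2-\gamma_k\hat v_k-\sigma^2(G_k^2-1).
$$
We have $\sqrt{\gamma_k}(y_k-\bar y)=b_k+\zeta_k-w_k\bar\zeta$ and $\sum_kw_kb_k=0$. Expanding the squares gives
$$
(1+\bar y^2)(Q-K)=H+\sigma^2(Q^\circ-K)+\sum_kY_k-(\bar\zeta^2-\sigma^2V^{\circ2}). \tag{5.16}
$$

The $Y_k$ are independent. By Lemma 5.2 they have mean exactly zero, which prevents an error proportional to $K$. The same lemma gives $\|\gamma_k(\hat v_k-\mathsf E\hat v_k)\|_h\le C\sqrt{h/m}$. Together with (5.15), this yields $\|Y_k\|_h\le C(|b_k|\sqrt h+\delta h)$ for $2\le h\le x$.

Lemma 5.1 and $w_k^2\le C/K$ now give five bounds:
$$
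\Bigl\|\sum_kY_k\Bigr\|_x\le C(\sqrt{xH}+\delta\Lambda),\qquad
\|\bar\zeta-\sigma V^\circ\|_x\le C\sqrt x\bigl\{\delta+\sqrt{H/(Km)}\bigr\},
$$
$$
\|\bar\zeta\|_x\le C\sqrt x,\qquad\|V^\circ\|_x\le C\sqrt x,\qquad\Bigl\|\sum_kG_k^2-K\Bigr\|_x\le C\Lambda .
$$
By Markov's inequality, with probability at least $1-5e^{-x}$, each of these variables is at most $e$ times its bound in absolute value. This gives all assertions but the first. On the same event,
$$
|\bar\zeta^2-\sigma^2V^{\circ2}|\le C(\delta\Lambda+\sqrt{xH}),\qquad
|(1+\bar y^2)^{-1}-\sigma^{-2}|\le|\bar\zeta|/\sqrt\Gamma\le C\delta .
$$
Substitution in (5.16) gives the first assertion. ∎

Hermite expansions are a standard way to bound variances of Gaussian functionals; see Arcones (1994). The next lemma also uses the fact that $G_{ij}$ is independent of the residuals at either endpoint taken alone.

**Lemma 5.5.** *For any Borel sets $B_{ij}\subseteq\mathbb R^K$,*
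$$
\mathsf{Var}\sum_{(i,j)\notin E}I\{G_{ij}\in B_{ij}\}\le(1+M^4)\sum_{(i,j)\notin E}\mathsf P(G_{ij}\in B_{ij}).
$$

*Proof.* Given the data, the indicators are independent. Their expected conditional variance is therefore at most the sum of the probabilities. Put
$$
f_{ij}=\mathsf P(G_{ij}\in B_{ij}\mid\text{data})-\mathsf P(G_{ij}\in B_{ij}).
$$
It suffices to show that $\|\sum f_{ij}\|_2^2\le M^4\sum\|f_{ij}\|_2^2$.

Let $\mathcal H$ be the Gaussian Hilbert space spanned by the testing data. For each $i$, the entries of $\boldsymbol\varepsilon_i$ in all $K$ graphs are orthonormal. Let $\mathcal H_i$ be their span and $J_i$ the projection onto it. Taken over all $i$, these entries have a block diagonal Gram matrix. Its blocks are the matrices $(\omega_{ij,k}/\sqrt{\omega_{ii,k}\omega_{jj,k}})_{i,j}$, each of norm at most $M^2$. Hence $\sum_iJ_i\preceq M^2I$.

For $(i,j)\notin E$ we have $J_iJ_j=0$. Multiplying on both sides by $I-J_i$ therefore gives
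$$
\sum_{j\ne i:\,(i,j)\notin E}J_j\preceq M^2(I-J_i). \tag{5.17}
$$

The vector $G_{ij}$ is standard normal given $\mathcal H_i$, and also given $\mathcal H_j$. So $f_{ij}$ is a function of $\mathcal H_i\oplus\mathcal H_j$ whose conditional mean given either summand is zero.

Identify the $h$th Wiener chaos with the symmetric tensors in $\mathcal H^{\otimes h}$. Conditional expectation given a subspace with projection $J$ acts there as $J^{\otimes h}$ (Janson, 1997, Chapter 4). For $h\ge1$, the $h$th component $f_{ij}^{(h)}$ thus lies in the range of the orthogonal projection
$$
J_{ij}=(J_i+J_j)^{\otimes h}-J_i^{\otimes h}-J_j^{\otimes h}.
$$
Expand $J_{ij}$ into nonconstant words in $J_i$ and $J_j$. Group the words by the position at which the letter first changes. This gives
$$
J_{ij}\preceq\sum_{u=1}^{h-1}\bigl(J_i^{\otimes u}\otimes J_j+J_j^{\otimes u}\otimes J_i\bigr)\otimes I^{\otimes(h-u-1)} .
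$$
Sum over the pairs, apply (5.17), and telescope in $u$:
$$
\sum_{(i,j)\notin E}J_{ij}\preceq M^2\sum_i\sum_{u=1}^{h-1}J_i^{\otimes u}\otimes(I-J_i)\otimes I^{\otimes(h-u-1)}
\preceq M^2\sum_iJ_i\otimes I^{\otimes(h-1)}\preceq M^4I .
$$
For $F=\sum f_{ij}^{(h)}$, it follows that
$$
\|F\|_2^2=\sum\langle f_{ij}^{(h)},J_{ij}F\rangle\le M^2\|F\|_2\Bigl(\sum\|f_{ij}^{(h)}\|_2^2\Bigr)^{1/2}.
$$
Hence $\|F\|_2^2\le M^4\sum\|f_{ij}^{(h)}\|_2^2$. Summing over $h$ completes the proof. ∎

**Lemma 5.6.** *Let $f\ge1$ be an integer, $\Lambda_f=\sqrt{f\ell}+\ell$ and $C_1\ge1$. Let $t,t'\le f+C_1\Lambda_f$ be real, and put $z=\ell|t-t'|/\Lambda_f$. Then*
$$
|\log\bar F_f(t)-\log\bar F_f(t')|\le C(z+\sqrt z),
$$
*where $C$ depends only on $C_1$.*

*Proof.* For $f\ge2$, the reciprocal of the hazard rate at $t>0$ is
$$
\int_0^\infty(1+u/t)^{f/2-1}e^{-u/2}\,du,
$$
which is nonincreasing in $t$. At $t_1=f+C_1\Lambda_f$, the logarithm of the integrand is at least
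$$
-\frac{u(t_1-f+2)}{2t_1}-\frac{fu^2}{4t_1^2}.
$$
This is at least $-C$ for $u\le\Lambda_f/\ell$, because $\Lambda_f^2/\ell\le2(f+\ell)\le2t_1$. So the hazard rate is at most $C\ell/\Lambda_f$ up to $t_1$.

For $f=1$, the hazard rate is at most $(1+t^{-1/2})/2$, and $\Lambda_1\asymp\ell$. In both cases it vanishes for $t<0$. Integrating it between $t$ and $t'$ proves the lemma. ∎

## References

Arcones, M. A. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22, 2242–2274.

Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* 46, 1352–1382.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81, 608–650.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

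Bhowal, S. R., Paul, D., Basak, G. K. and Das, S. (2026). Estimation of multiple precision matrices under shared support with heterogeneous edge strengths. arXiv:2607.23577.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45, 615–646.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.* 106, 594–607.

Cochran, W. G. (1954). The combination of estimates from different experiments. *Biometrics* 10, 101–129.

Danaher, P., Wang, P. and Witten, D. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76, 373–397.

Dobriban, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

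Guo, J., Levina, E., Michailidis, G. and Zhu, J. (2011). Joint estimation of multiple graphical models. *Biometrika* 98, 1–15.

Janková, J. and van de Geer, S. (2017). Honest confidence regions and optimality in high-dimensional precision matrix estimation. *TEST* 26, 143–162.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. *J. Mach. Learn. Res.* 12, 2415–2435.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Li, S., Cai, T. T. and Li, H. (2023). Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *J. Amer. Statist. Assoc.* 118, 2171–2183.

Liu, W. (2013). Gaussian graphical model estimation with false discovery rate control. *Ann. Statist.* 41, 2948–2978.

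Liu, W. (2017). Structural similarity and difference testing on multiple sparse Gaussian graphical models. *Ann. Statist.* 45, 2680–2707.

Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

Ren, Z., Kang, Y., Fan, Y. and Lv, J. (2019). Tuning-free heterogeneous inference in massive networks. *J. Amer. Statist. Assoc.* 114, 1908–1925. The conditions quoted are from Propositions 1 and 2 of arXiv:1606.03803.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43, 991–1026.

Ruben, H. (1966). Some new results on the distribution of the sample correlation coefficient. *J. R. Stat. Soc. B* 28, 513–525.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* 37, 2178–2201.

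Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* 102, 247–266.
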